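# Optimal Learning Rates for Support Vector Machines Regression with Mixing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong, Chen and Peng derived a learning rate for support vector machines regression (SVMR) with independent samples, under conditions on the regularization error, the covering numbers and the variance. We keep these three conditions, allow arbitrary absolutely regular samples, and prove a sharper rate. For every sequence of mixing coefficients $\mu_k$ and every complexity exponent $s<2$, the rate is minimax optimal up to a constant factor. In particular, when the variance exponent is positive, the optimal rate for independent samples is retained if and only if $\sum_k\mu_k^{s/2}<\infty$. For polynomial mixing there are three regimes, and we determine the logarithmic factors at both transitions.

**Keywords** Support vector machines regression · Learning rates · Mixing samples · Chaining · Minimax lower bounds

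**Mathematics Subject Classification** 68T05 · 62G08

## 1 Introduction

Support vector machines regression (SVMR) fits a function from a reproducing kernel Hilbert space (RKHS) to data by penalized minimization of the ε-insensitive loss. It is often applied to time series, while its sharpest error bounds require independent observations. In this paper we determine how its learning rate depends on the dependence in the sample.

Let $X\subset\mathbb R^n$ be compact, $Y=[-M,M]$ and $Z=X\times Y$. The sample $\mathbf z=(z_i)_{i=1}^m$, $z_i=(x_i,y_i)$, is a random element of $Z^m$. We write $\rho_i$ for the law of $z_i$ and $\rho=\frac1m\sum_i\rho_i$. For identically distributed observations, $\rho$ is their common law. Fix $0\le\varepsilon<M$ and put

$$V(y,t)=\max\{|y-t|-\varepsilon,0\},\qquad \mathcal E(f)=\int_ZV(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

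Let $f^*$ minimize $\mathcal E$ over all measurable functions. Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$, so that $\|f\|_\infty\le\kappa\|f\|_K$ with $\kappa=\sup_x\sqrt{K(x,x)}$. The SVMR estimator is

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.1}$$

We study the excess error $\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)$, where $\pi$ is the projection of Sect. 2.

For independent, identically distributed (i.i.d.) samples, Tong, Chen and Peng [17, Theorem 4.1] assumed an approximation exponent $\beta$, a complexity exponent $s$ and a variance exponent $\alpha$ (Assumptions A1–A3 below). At each fixed confidence level they obtained a rate with exponent

$$\min\Big\{\frac{2\beta}{1+\beta},\ \frac{2\beta}{2\beta(2-\alpha+s)+(1-\beta)s}-\zeta\Big\},\qquad\zeta>0.\tag{1.2}$$

For $s<2$, the oracle inequality of Steinwart and Christmann [12, Theorem 7.23] raises this to $\min\{2\beta/(1+\beta),\theta_0\}$, where

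$$\theta_0=\frac1{2-\alpha+\alpha p+p(1-\beta)/\beta},\qquad p=\min\{s/2,1\}.\tag{1.3}$$

That type of analysis was recently extended to other algorithms in [11]. Sufficient conditions for A3 are given in [18].

For dependent samples, consistency was proved in [14] and stability bounds in [10]. The rates in [1, 9, 13] replace $m$ by a smaller effective sample size; the last two papers also cover weaker notions of mixing than ours. This loss is avoided in [5, 21] when the $L^2$ norm controls a stronger norm on the hypothesis class, which A1–A3 do not require. The closest work is that of Deb and Mukherjee [7]. They bound empirical processes under slow mixing and show that richer classes tolerate more dependence. Their $L^2$-localized bounds also require decay of the maximal correlations. To our knowledge, the optimal rate under A1–A3 has not been determined even for polynomially decaying mixing coefficients.

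Suppose that the coefficients of absolute regularity of the sample are bounded by $1=\mu_0\ge\mu_1\ge\cdots$. We prove that SVMR has expected excess error $O(u)$ as soon as

$$m\ \ge\ u^{-2-p(1-\beta)/\beta}\sum_{k:\ \mu_k\ge u}\min\big\{\mu_k,\ u^{\alpha(1-p)}\mu_k^p\big\}.\tag{1.4}$$

For $s<2$ we prove that no estimator does better, up to a constant independent of $m$ and of $(\mu_k)$. Thus the exponent $\theta_0$, which always exceeds (1.2), is attained whenever $\sum_k\mu_k^p<\infty$. For example, if $\alpha=\beta=s=1$, then [17] gives nearly $m^{-1/2}$ for i.i.d. samples. We obtain $m^{-2/3}$ whenever $\sum_k\sqrt{\mu_k}<\infty$, and this condition cannot be weakened.

The upper bound uses chaining with a different block length at each scale, as in [7, 8]. Ordinary chaining adds the contributions of the scales, which loses a logarithm in the critical case. We show that only their squares need to be added. For this we combine a form of Talagrand's ellipsoid theorem [15, 20] with a soft thresholding of the approximating functions.

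Section 2 introduces the projection and the mixing condition. Section 3 contains the error decomposition and the assumptions. The learning rates are proved in Sect. 4 and their optimality in Sect. 5.

## 2 Projection Operator and Mixing Samples

**Definition 2.1** The projection $\pi(f)(x)$ is the point of $[-M-\varepsilon,M+\varepsilon]$ nearest to $f(x)$.

Projection does not increase the loss. As in [17], we fix a target function with $|f^*|\le M+\varepsilon$. Put $B=2(M+\varepsilon)$ and

$$g_f(x,y)=V(y,\pi(f)(x))-V(y,f^*(x)).$$

Since $V(y,\cdot)$ is 1-Lipschitz,

$$\|g_f\|_\infty\le B,\qquad\|g_f-g_{f'}\|_\infty\le\|f-f'\|_\infty.\tag{2.1}$$

We write $\rho(h)=\int h\,d\rho$ and $\rho_{\mathbf z}(h)=\frac1m\sum_ih(z_i)$. The excess error of $\pi(f)$ is then $\rho(g_f)\ge0$.

For random elements $U,U'$, let $\operatorname{dep}(U,U')$ be the total variation distance (the supremum over events) between their joint law and the product of their laws. Replacing the joint law by the product changes $\mathbb EF(U,U')$ by at most $2\|F\|_\infty\operatorname{dep}(U,U')$.

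**Definition 2.2** A *profile* is a nonincreasing sequence $\mu=(\mu_k)_{k\ge0}$ with $\mu_0=1$ and $\mu_k\to0$. The sample is *mixing with profile* $\mu$ if

$$\operatorname{dep}\big((z_i)_{i\le j},(z_i)_{i\ge j+k}\big)\le\mu_k\qquad\text{for all }j,k\ge1.$$

This is absolute regularity, also called β-mixing. Stationarity is not required.

Given an integer $q\ge1$, cut $\{1,\dots,m\}$ into consecutive blocks $I$ of length $q$, the last possibly shorter. On bounded measurable functions define the seminorm

$$\|h\|_{(q)}=\Big(\frac1m\sum_I\operatorname{Var}\sum_{i\in I}h(z_i)\Big)^{1/2}.$$

The following facts are standard.

**Lemma 2.1** *Let the sample be mixing with profile $\mu$. Then*

$$\|h\|_{(q)}^2\le4\sum_{k=0}^{q-1}\min\big\{\rho(h^2),\mu_k\|h\|_\infty^2\big\}.\tag{2.2}$$

*On an extension of the probability space there is a sample $\mathbf z'$ with $\operatorname{Prob}\{z_i'\ne z_i\}\le\mu_q$ for all $i$, such that for each bounded $h$ and $t>0$, with probability at least $1-4e^{-t}$,*

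$$|\rho(h)-\rho_{\mathbf z'}(h)|\le2\|h\|_{(q)}\sqrt{t/m}+3\|h\|_\infty\,qt/m.\tag{2.3}$$

*Proof* The quantity $|\operatorname{Cov}(h(z_i),h(z_{i+k}))|$ is at most $\frac12(\rho_i(h^2)+\rho_{i+k}(h^2))$ and at most $2\mu_k\|h\|_\infty^2$. Summing over $i$ and $k$ gives (2.2).

Berbee's lemma [2], applied successively, gives the following. For random elements $U_1,U_2,\dots$ of Polish spaces, there are independent $U_1',U_2',\dots$ with the same individual laws and $\operatorname{Prob}\{U_i'\ne U_i\}\le\operatorname{dep}((U_1,\dots,U_{i-1}),U_i)$. Apply this to the odd blocks, and separately to the even blocks, to obtain $\mathbf z'$. The centered block sums are bounded by $2q\|h\|_\infty$, so Bernstein's inequality for each parity gives (2.3). □

## 3 Definitions and Assumptions

Put

$$\Delta(f)=\rho(g_f)+\lambda\|f\|_K^2,\qquad D(\lambda)=\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E(f^*)+\lambda\|f\|_K^2\big\}.$$

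We use the error decomposition of [17] in expectation.

**Proposition 3.1** *For any law of the sample,*

$$\mathbb E\,\Delta(f_{\mathbf z,\lambda})\le D(\lambda)+\mathbb E\,(\rho-\rho_{\mathbf z})(g_{f_{\mathbf z,\lambda}}).$$

*Proof* For each fixed $f\in\mathcal H_K$, (1.1) gives

$$\rho_{\mathbf z}(g_{f_{\mathbf z,\lambda}})+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*)+\lambda\|f\|_K^2.$$

Take expectations and then the infimum over $f$. □

Let $\mathcal B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ that cover $\mathcal B_1$. The first three assumptions are those of [17], with $0<\beta\le1$, $s>0$ and $0\le\alpha\le1$. The fourth replaces independence.

- **A1** $D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.
- **A2** $\log\mathcal N(\eta)\le c_s\eta^{-s}$ for all $\eta>0$.
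- **A3** $\rho(g_f^2)\le c_\alpha\,\rho(g_f)^\alpha$ for all measurable $f$.
- **A4** The sample is mixing with profile $\mu$.

Throughout, $p=\min\{s/2,1\}$. The letter $C$ denotes constants depending only on $M,\kappa,s,c_s,c_\alpha,c_\beta$. In particular, they do not depend on the profile.

**Definition 3.1** For $0<u\le1$ put $q(u)=\#\{k\ge0:\mu_k\ge u\}$ and

$$\Lambda(u)=\sum_{k=0}^{q(u)-1}\min\big\{\mu_k,u^{\alpha(1-p)}\mu_k^p\big\},\qquad\Psi(u)=u^{-2-p(1-\beta)/\beta}\Lambda(u).$$

The *critical rate* $u_m$ is the smallest $u\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(u)\le m$. If there is none, $u_m=1$.

The function $\Psi$ is decreasing, $\Psi(u)\ge1/u$, and $\mu_{q(u)}<u$. If $u\le w\le1$, each $k$ with $\mu_k\ge w$ contributes at least $u^{1-p}w^p$ to $\Lambda(u)$. Hence

$$q(w)\,u^{1-p}w^p\le\Lambda(u),\qquad u\le w\le1.\tag{3.1}$$

## 4 Main Results

Assumption A2 provides $2^{-j}$-nets of a ball for all $j$. We first show that, with nets of essentially the same size, no single function has an error of order $2^{-j}$ at many scales. This is a form of Talagrand's ellipsoid theorem [15, Sect. 4.1]. The proof follows the interpolation method of van Handel [20], and its first step is an iteration known from the duality of entropy numbers [16].

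**Lemma 4.1** *Assume A2 and let $R\ge1$. There are finite sets $T_j(R)\subset C(X)$, $j\ge0$, with $\log|T_j(R)|\le CR^s2^{sj}$ and*

$$\sum_{j\ge0}4^j\min_{h\in T_j(R)}\|f-h\|_\infty^2\le C\qquad\text{for all }f\in\mathcal B_R.$$

*Proof* Consider the convex set

$$\mathcal C=\{h\in\mathcal H_K:\langle h,\varphi\rangle_K\le\|\varphi\|_\infty\text{ for all }\varphi\in\mathcal H_K\},$$

which contains $0$. Its elements satisfy $\|h\|_\infty\le\kappa^2$ and $\|h-h'\|_K^2\le2\|h-h'\|_\infty$. A subset of $\mathcal C$ of uniform diameter at most $d$ therefore lies in a translate of $\mathcal B_{\sqrt{2d}}$. By A2 it splits into at most $\exp(Cd^{-s/2})$ sets of uniform diameter at most $d/2$. Iterating, we find that $\mathcal C$ has a uniform $\eta$-net with at most $\exp(C\eta^{-s/2})$ elements. Let $\mathcal C_j$ be such a net for $\eta=R^{-2}4^{-j}$. The set

$$T_j(R)=\bigcup_{i=0}^jR^22^{j-i}\mathcal C_j$$

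has the required size.

Fix $f\in\mathcal B_R$. For $j\ge-1$ let $h_j$ minimize the continuous, strongly convex functional

$$h\mapsto R^{-2}\|h\|_K^2+4^j\|f-h\|_\infty^2$$

on $\mathcal H_K$. Its minimum $k_j$ is at most 1, as $h=f$ shows. Put $e_j=2^j\|f-h_j\|_\infty\le1$. Inserting $h_j$ into the functional with index $j-1$ gives $k_{j-1}\le k_j-\frac34e_j^2$. Hence $\sum_{j\ge0}e_j^2\le\frac43$.

Comparing $h_j$ with $h_j-t\varphi$ and letting $t\downarrow0$ gives $\langle h_j,\varphi\rangle_K\le R^22^je_j\|\varphi\|_\infty$. Take the largest $i\in\{0,\dots,j\}$ with $2^{-i}\ge e_j$. Then $h_j\in R^22^{j-i}\mathcal C$, so $h_j$ is within $2^{-j-i}$ of $T_j(R)$. Also $2^{-i}\le2e_j+2^{-j}$. Thus $f$ is within $2^{-j}(3e_j+2^{-j})$ of $T_j(R)$, and the lemma follows. □

We can now bound the sample error for $s<2$.

**Proposition 4.1** *Assume A2–A4 with $s<2$. Let $0<\lambda\le u\le1$ satisfy*

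$$mu^2\ge(u/\lambda)^p\Lambda(u).\tag{4.1}$$

*Then there is a random variable $U$ with $\mathbb EU\le Cu$ such that*

$$|(\rho-\rho_{\mathbf z})(g_f)|\le\tfrac12\Delta(f)+U\qquad\text{for all }f\in\mathcal H_K.$$

*Proof* Put $v=u^\alpha$ and $H_j=(u/\lambda)^p2^{sj}$. For $l\ge0$ let $\mathcal F_l=\{f\in\mathcal H_K:\Delta(f)\le2^lu\}$. Then $\mathcal F_l\subset\mathcal B_{R_l}$ with $R_l^2=2^lu/\lambda\ge1$. By A3, $\rho(g_f^2)\le c_\alpha2^lv$ on $\mathcal F_l$.

*Step 1: block lengths.* Put $w_j=u2^{sj/(1+p)}$. Let $J$ be the largest $j$ with $w_j\le1$, and put $q_j=q(w_j)\le q(u)$ for $0\le j\le J$. By (3.1) and (4.1),

$$\mu_{q_j}\le w_j,\qquad H_jq_j/m\le2^{sj}u^{1+p}w_j^{-p}=w_j.\tag{4.2}$$

Since $s=2p<1+p$ and $w_{J+1}>1$,

$$\sum_{j\ge0}2^{-j}w_j\le Cu,\qquad2^{-J}\le2u.\tag{4.3}$$

*Step 2: a thresholded chain.* Fix $f\in\mathcal F_l$, and let $f_j$ be a nearest point to $f$ in $T_j(R_l)$. Let $\eta_j$ be the smallest integer power of 2 that is at least

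$$\max\Big\{4^{-j},\ \sup_{i\ge j}\|f-f_i\|_\infty\Big\}.$$

The sequence $(\eta_j)$ is nonincreasing. Bounding the squared supremum by a sum and using Lemma 4.1 gives $\sum_j4^j\eta_j^2\le C$. In particular, $\eta_j$ takes at most $j+C$ values as $f$ varies.

Define $G_{-1}=0$ and

$$G_j=\operatorname{sign}(g_{f_j})\,(|g_{f_j}|-\eta_j)_+,\qquad h_j=G_j-G_{j-1}\qquad(j\ge0).$$

By (2.1), $|g_{f_j}-g_f|\le\eta_j$. So at every point $G_j$ lies between $0$ and $g_f$, and $|G_j-g_f|\le2\eta_j$. Put $r_j=2\eta_{j-1}$ for $j\ge1$ and $r_0=\max\{B,r_1\}$. Then $(r_j)$ is nonincreasing and

$$|h_j|\le\min\{|g_f|,r_j\},\qquad\sum_{j\ge0}4^jr_j^2\le C.\tag{4.4}$$

As $f$ ranges over $\mathcal F_l$, the function $h_j$ ranges over a deterministic set $\mathcal G_{j,l}$ with $\log|\mathcal G_{j,l}|\le C2^{pl}H_j$.

*Step 3: the variances along the chain.* Let $\|h\|_*=\max_{q\le q(u)}\|h\|_{(q)}$, which is a seminorm. We claim that

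$$\sum_{j=0}^J\|h_j\|_*\sqrt{H_j/m}\le C2^{l/2}u.\tag{4.5}$$

Cut $|g_f|$ into the nonnegative layers

$$\varphi_i=\min\{|g_f|,r_i\}-\min\{|g_f|,r_{i+1}\},\qquad i\ge0.$$

They satisfy $\varphi_i\le r_i$ and $\sum_i\varphi_i^2\le g_f^2$. By (4.4) we can write $h_j=\sum_{i\ge j}\chi_j\varphi_i$ with a measurable function $|\chi_j|\le1$, and the series converges uniformly. Put

$$d_i^2=\rho(\varphi_i^2)/v+4^ir_i^2,\qquad S_i=\sum_{k<q(u)}\min\{v,4^{-i}\mu_k\}.$$

Then $\sum_id_i^2\le C2^l$, and (2.2) gives $\|\chi_j\varphi_i\|_*\le2d_i\sqrt{S_i}$. Exchanging the sums and applying the Cauchy–Schwarz inequality, we get

$$\sum_j2^{pj}\|h_j\|_*\le C\sum_i2^{pi}d_i\sqrt{S_i}\le C2^{l/2}\Big(\sum_i4^{pi}S_i\Big)^{1/2}.$$

Because $0<p<1$,

$$\sum_{i\ge0}4^{pi}\min\{v,4^{-i}\mu_k\}\le C\min\{\mu_k,v^{1-p}\mu_k^p\}.$$

For the bound by $C\mu_k$, use the second entry of each minimum. For the other bound, split the sum at $4^i=\mu_k/v$. Therefore $\sum_i4^{pi}S_i\le C\Lambda(u)$, and (4.1) gives (4.5).

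*Step 4: the union bound.* For $j\le J$, let $\mathbf z^{(j)}$ be the sample given by Lemma 2.1 with $q=q_j$. Let $\nu_j$ be the fraction of indices at which it differs from $\mathbf z$, so that $\mathbb E\nu_j\le w_j$. Let $W\ge1$ be the least number such that

$$|(\rho-\rho_{\mathbf z^{(j)}})(h)|\le W\Big(\|h\|_*\sqrt{2^{pl}H_j/m}+\|h\|_\infty2^{pl}w_j\Big)$$

for all $l\ge0$, $j\le J$ and $h\in\mathcal G_{j,l}$. Apply (2.3) with $t=\tau2^{pl}H_j$, and use (4.2) and $H_j\ge2^{sj}$. For all $\tau$ above a constant,

$$\operatorname{Prob}\{W>3\tau\}\le4\sum_{j,l}\exp\{-(\tau-C)2^{pl}H_j\}\le Ce^{-\tau}.$$

In particular, $\mathbb EW^{2/(1-p)}\le C$.

For $f\in\mathcal F_l$ write $g_f=\sum_{j\le J}h_j+(g_f-G_J)$. By (4.3)–(4.5),

$$|(\rho-\rho_{\mathbf z})(g_f)|\le CW2^{(1+p)l/2}u+C\sum_{j\le J}2^{-j}\nu_j.$$

Given $f$, choose the least $l$ with $f\in\mathcal F_l$, so that $2^l\le1+2\Delta(f)/u$. By Young's inequality the first term is at most $\frac12\Delta(f)+CuW^{2/(1-p)}$. The second term does not depend on $f$, and by (4.3) its mean is at most $Cu$. □

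For $s\ge2$ we have $p=1$, and covering numbers are not needed. We use instead the stability of (1.1), as in [4, 10].

**Proposition 4.2** *Assume A4. If $0<u\le1$ and (4.1) holds with $p=1$, then $\mathbb E(\rho-\rho_{\mathbf z})(g_{f_{\mathbf z,\lambda}})\le Cu$.*

*Proof* Let $f_{i,k}$ solve (1.1) after the terms with $|j-i|<k$ are deleted, keeping the factor $1/m$. Thus $f_{i,0}=f_{\mathbf z,\lambda}$. The objectives for $k$ and $k+1$ differ in at most two terms. Adding their strong convexity inequalities gives

$$2\lambda\|f_{i,k}-f_{i,k+1}\|_K^2\le\frac{2\kappa}m\|f_{i,k}-f_{i,k+1}\|_K.$$

Hence $\|f_{i,k}-f_{i,k+1}\|_\infty\le\kappa^2/(\lambda m)$.

Both functions are determined by $O_{i,k}=(z_j)_{|j-i|\ge k}$, and $\operatorname{dep}(z_i,O_{i,k})\le3\mu_k$. This bound is trivial for $k=0$. For $k\ge1$, the joint law of $z_i$ and the left and right parts of $O_{i,k}$ is within $2\mu_k$ of the product of the three laws, and the two parts have dependence at most $\mu_k$.

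Write $g_{f_{\mathbf z,\lambda}}=\sum_{k<q}(g_{f_{i,k}}-g_{f_{i,k+1}})+g_{f_{i,q}}$ with $q=q(u)$. Then

$$\mathbb E\big[\rho_i(g_{f_{\mathbf z,\lambda}})-g_{f_{\mathbf z,\lambda}}(z_i)\big]\le\frac{6\kappa^2}{\lambda m}\sum_{k<q}\mu_k+6B\mu_q\le6(\kappa^2+B)u.$$

Averaging over $i$ completes the proof. □

These estimates give the main theorem.

**Theorem 4.1** *Assume A1–A4. Let $0<u\le1$ satisfy $m\ge\Psi(u)$, that is, (1.4), and take $\lambda=u^{1/\beta}$. Then*

$$\mathbb E\big[\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\big]\le Cu.$$

*In particular, $\lambda=u_m^{1/\beta}$ gives expected excess error at most $Cu_m$, and excess error at most $Cu_m/\delta$ with confidence $1-\delta$.*

*Proof* For this $\lambda$ we have $\lambda\le u$ and $D(\lambda)\le c_\beta u$, and $m\ge\Psi(u)$ is (4.1). If $s\ge2$, combine Propositions 3.1 and 4.2. If $s<2$, Propositions 3.1 and 4.1 give

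$$\mathbb E\Delta(f_{\mathbf z,\lambda})\le c_\beta u+\tfrac12\mathbb E\Delta(f_{\mathbf z,\lambda})+Cu.$$

The left side is finite, since comparison with $f=0$ gives $\lambda\|f_{\mathbf z,\lambda}\|_K^2\le M$. This proves the first claim. If $u_m=1$, the bound $Cu_m$ follows from (2.1). The last claim is Markov's inequality. □

*Remark* For independent samples, $\Psi(u)=u^{-1/\theta_0}$. Every $\lambda=m^{-\gamma}$ with $0<\gamma\le\theta_0/\beta$ then gives the rate $m^{-\beta\gamma}$. This contains [17, Theorem 4.1], with $\zeta=0$. The term $2\beta/(1+\beta)$ disappears simply because Proposition 3.1 is taken in expectation. The price is a factor $1/\delta$, where the i.i.d. analyses [12, 17] have logarithmic factors. We make no claim of optimality in $\delta$.

**Corollary 4.1** *Assume A1–A4. Let $S=\sum_{k\ge0}\mu_k^p$ if $\alpha>0$, and $S=\sum_{k\ge0}\mu_k$ if $\alpha=0$. If $S\le m$, then $\lambda=(S/m)^{\theta_0/\beta}$ gives expected excess error at most $C(S/m)^{\theta_0}$. If $S=\infty$, then $m^{\theta_0}u_m\to\infty$.*

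*Proof* We have $\Psi(u)=u^{-1/\theta_0}S(u)$, where

$$S(u)=\sum_{k<q(u)}\min\{u^{-\alpha(1-p)}\mu_k,\ \mu_k^p\}$$

increases to $S$ as $u\downarrow0$. The first claim follows from Theorem 4.1. For the second, note that $u_m\to0$ and that $mu_m^{1/\theta_0}\ge S(u_m)$ for large $m$. □

**Corollary 4.2** *If $\mu_k\asymp(1+k)^{-b}$ with $b>0$, then $u_m\asymp(L_m/m)^\theta$ as $m\to\infty$, where*

$$\frac1\theta=\frac{p(1-\beta)}\beta+\begin{cases}2-\alpha+\alpha p,&b\ge1/p,\\2-\alpha+\alpha/b,&1\le b\le1/p,\\1+1/b,&b\le1.\end{cases}$$

*Here $L_m=\log m$ if $b=1/p$ and $\alpha>0$, or if $b=1$ and $\alpha<1$. In all other cases $L_m=1$.*

*Proof* We have

$$\Lambda(u)\asymp u^{\alpha(1-p)}\sum_{1\le k\le u^{-\alpha/b}}k^{-bp}+\sum_{u^{-\alpha/b}<k\le u^{-1/b}}k^{-b}.$$

In the three ranges this is of order $u^{\alpha(1-p)}$, $u^{\alpha(1-1/b)}$ and $u^{1-1/b}$, with an extra factor $\log(1/u)$ in exactly the two stated cases. It remains to solve $\Psi(u)\asymp m$. □

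The parameter $\lambda$ can also be chosen without knowing $\alpha,\beta,s$ or $\mu$. Put $m'=\lfloor m/3\rfloor$. From the first $m'$ observations compute the projected estimators for $\lambda=2^{-j}$, $0\le j\le\log^2m$. Let $\hat f$ be one with least empirical error on the last $m'$ observations.

**Corollary 4.3** *Assume A1–A4 with identically distributed observations, and let $m$ exceed a constant depending on $\beta$. If $0<u\le1$, $m'\ge\Psi(u)$ and $m'u^2\ge\Lambda(u)\log\log m$, then $\mathbb E[\mathcal E(\hat f)-\mathcal E(f^*)]\le Cu$.*

For $\beta<1$ this gives the rates of Corollary 4.2 without loss, since the last condition then follows from $m'\ge\Psi(u)$ for large $m$.

*Proof* Since $u\ge1/m$, the grid contains a $\lambda$ with $u\le\lambda^\beta\le2u$. By Theorem 4.1, its estimator has expected excess error at most $Cu$.

By (3.1), $uq(u)\le\Lambda(u)\le m'u^2$, so $\mu_{m'}<u$. At a cost of $2Bu$ we may therefore treat the two parts of the sample as independent. Condition on the first part, and denote the last part by $\mathbf z''$. By (2.2) and A3, each candidate satisfies

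$$\|g_f\|_{(q(u))}^2\le C(1+\rho(g_f)/u)\Lambda(u).$$

Apply Lemma 2.1 to $\mathbf z''$ with $q=q(u)$ and $t=\tau\log\log m$, and take a union bound. For all candidates,

$$|(\rho-\rho_{\mathbf z''})(g_f)|\le Wu\sqrt{1+\rho(g_f)/u}+2B\nu\le\tfrac12\rho(g_f)+U,$$

where $\mathbb EW^2\le C$, $\mathbb E\nu\le u$ and $U=\frac12u(1+W^2)+2B\nu$. Hence $\rho(g_{\hat f})\le3\rho(g_f)+4U$ for every candidate $f$. Taking expectations finishes the proof. □

## 5 Lower Bounds

We now show that $u_m$ cannot be improved for any profile. Let $X$ be infinite and $0<s<2$. Choose points $\bar x_1,\bar x_2,\dots$ of $X$ and continuous functions $\psi_j$ with disjoint supports and $0\le\psi_j\le1=\psi_j(\bar x_j)$. Put

$$K(x,x')=\sum_{j\ge1}j^{1-1/p}\psi_j(x)\psi_j(x').\tag{5.1}$$

The series converges uniformly, so $K$ is a Mercer kernel. Its RKHS consists of the functions $f=\sum_jc_j\psi_j$ with $\|f\|_K^2=\sum_jj^{1/p-1}c_j^2<\infty$.

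**Lemma 5.1** *The kernel (5.1) satisfies A2.*

*Proof* Put $\nu=1/p-1>0$. Round each $c_j$ toward zero to a multiple of $\eta$. This shows that $\mathcal N(\eta)$ is at most the number of integer sequences $(k_j)$ with $\sum_j(j\eta^s)^\nu k_j^2\le\eta^{-s}$. With $\vartheta(t)=\sum_{k\in\mathbb Z}e^{-tk^2}$, we get

$$\log\mathcal N(\eta)\le\eta^{-s}+\sum_{j\ge1}\log\vartheta\big((j\eta^s)^\nu\big)\le\eta^{-s}\Big(1+\int_0^\infty\log\vartheta(t^\nu)\,dt\Big).$$

The integral is finite. □

The next proof uses Assouad's method (see [19]). As in classical examples of slow mixing [6], the process repeats rare values for a long time. Here all repetition lengths are used at once.

**Theorem 5.1** *Let $K$ be given by (5.1). Let $0\le\alpha\le1$, $0<\beta\le1$ and $c_\beta>0$, and let $c_\alpha$ exceed a constant depending only on $M$. There is $c=c(M,\varepsilon,s,c_\beta)>0$ with the following property. For every profile $\mu$, every $m$ and every estimator $\hat f$, there is a stationary process satisfying A1, A3 and A4 for which*

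$$\operatorname{Prob}\big\{\mathcal E(\hat f)-\mathcal E(f^*)\ge c\,u_m\big\}\ge\tfrac18.$$

*Proof* Put $u=u_m/2$, so that $\Psi(u)>m$, and put $R^2=u^{-(1-\beta)/\beta}$. Let $v$ be the largest integer power of 2 not exceeding $u^\alpha$. Then $u\le v\le1$.

*Step 1: parameters.* Call the numbers $w\in\{1,\frac12,\dots,u\}$ *levels*. Assign the level $w$ to the *group* $\gamma=\max\{w,v\}$, and write $w\sim\gamma$. Note that $\sum_{w\sim\gamma}w\le2\gamma$. Put

$$Q_\gamma=\sum_{w\sim\gamma}wq(w),\qquad\Lambda'=\sum_\gamma Q_\gamma(v/\gamma)^{1-p},\qquad a_\gamma=\frac{Q_\gamma(v/\gamma)^{1-p}}{\Lambda'}.$$

Then $\sum_\gamma a_\gamma=1$ and $\Lambda'=\sum_wq(w)\min\{w,v^{1-p}w^p\}$. Sorting the terms of $\Lambda(u)$ according to $w\le\mu_k<2w$ gives $\Lambda(u)\le2\Lambda'$.

For a constant $0<\sigma\le\min\{1,M-\varepsilon\}$, to be chosen, define

$$N_\gamma=\big\lceil(R^2\gamma/v)^p\big\rceil,\qquad\sigma_\gamma=\sigma\sqrt{a_\gamma v/\gamma},\qquad\eta_w=\frac{u\,q(w)}{4Q_\gamma}\sqrt{a_\gamma\gamma/v}\quad(w\sim\gamma).$$

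We have $\sigma_\gamma\le\sigma$ and $\eta_w\le\frac u{4w}\sqrt{\gamma/v}\le\frac14$. Direct substitution gives

$$\sigma_\gamma\sum_{w\sim\gamma}w\eta_w=\frac{\sigma a_\gamma u}4,\qquad\frac1{N_\gamma}\sum_{w\sim\gamma}\frac{w\eta_w^2}{q(w)}\le\frac{u^2}{16R^{2p}\Lambda'}\le\frac1{8m}.\tag{5.2}$$

Distribute the points $\bar x_2,\bar x_3,\dots$ consecutively among the groups, in increasing order of $\gamma$, giving $N_\gamma$ points to group $\gamma$. The indices used by group $\gamma$ are at most $C_p(R^2\gamma/v)^p$, where $C_p\ge1$ depends only on $p$. Let $\omega$ assign a sign $\omega_x$ to each of these points.

*Step 2: the process.* Independently at each time $j\in\mathbb Z$, start a *run* of level $w$ with probability $w/(8q(w))$, and start no run with the remaining probability. A run of level $w\sim\gamma$ is active at the times $j,\dots,j+q(w)-1$. It carries an independent mark $(x,y)$, where $x$ is uniform on the points of group $\gamma$ and

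$$y=\pm(\varepsilon+\sigma_\gamma)\quad\text{with probabilities}\quad(1\pm\omega_x\eta_w)/2.$$

Let $z_i$ be the mark of the most recently started run that is active at time $i$. If no run is active, put $z_i=(\bar x_1,0)$. This process is stationary.

Deleting all runs started at or before time $j$ makes $(z_i)_{i\ge j+k}$ independent of the original past $(z_i)_{i\le j}$. The deletion changes $(z_i)_{i\ge j+k}$ only if a deleted run is active at time $j+k$. This has probability at most

$$\sum_{w:\,q(w)>k}\frac w8=\sum_{w\le\mu_k}\frac w8\le\frac{\mu_k}4.$$

The dependence between past and future is at most twice this probability, so A4 holds.

Let $P_w$ be the probability that $z_i$ comes from a run of level $w$. It does not depend on $\omega$. The expected number of active runs is at most $\frac14$, so an active run is hidden by a later one with probability at most $\frac14$. Hence $w/16\le P_w\le w/8$.

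Under $\rho$, group $\gamma$ has mass $\bar P_\gamma=\sum_{w\sim\gamma}P_w\le\gamma/4$, spread evenly over its points. At such a point $x$, the two outputs have probabilities $(1\pm\omega_x\bar\eta_\gamma)/2$, where $\bar\eta_\gamma=\sum_{w\sim\gamma}P_w\eta_w/\bar P_\gamma\le\frac14$. Put $r_\gamma=\bar P_\gamma\bar\eta_\gamma\sigma_\gamma$. By (5.2),

$$\frac{\sigma a_\gamma u}{64}\le r_\gamma\le\frac{\sigma a_\gamma u}{32},\qquad\bar P_\gamma\sigma_\gamma^2\le\frac{\sigma^2a_\gamma v}4,\qquad\frac{\sigma_\gamma}{\bar\eta_\gamma}\le\frac{16v}u.\tag{5.3}$$

*Step 3: Assumptions A1 and A3.* At a point $x$ of group $\gamma$, the conditional error of a prediction $t\in[-\sigma_\gamma,\sigma_\gamma]$ is $\sigma_\gamma-\omega_x\bar\eta_\gamma t$. Away from this interval it grows with slope at least $\frac38$. We may therefore take $f^*(x)=\omega_x\sigma_\gamma$ and $f^*(\bar x_1)=0$. If $t'$ is the point of the interval nearest to $t$, the conditional excess error satisfies

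$$e_x(t)\ge\bar\eta_\gamma|t'-\omega_x\sigma_\gamma|+\tfrac38|t-t'|.\tag{5.4}$$

The function $0$ has excess error $\sum_\gamma r_\gamma\le\sigma u$. The function $\sum_jf^*(\bar x_j)\psi_j$, summed over the points in use, has excess error zero. Its squared norm is at most

$$\sum_\gamma\sigma_\gamma^2\,C_p^{1/p}R^2\gamma/v=C_p^{1/p}\sigma^2R^2.$$

Hence

$$D(\lambda)\le C_p^{1/p}\sigma\min\{u,\lambda R^2\}\le C_p^{1/p}\sigma\,u^{1-\beta}(\lambda R^2)^\beta=C_p^{1/p}\sigma\lambda^\beta.$$

We fix $\sigma$ so small that A1 holds.

For A3, let $t=\pi(f)(x)$ and $e=\rho(g_f)\le B$. At $\bar x_1$ we have $0\le g_f\le M$, so $g_f^2\le Mg_f$. At the other points,

$$g_f^2\le2(t'-\omega_x\sigma_\gamma)^2+2(t-t')^2.$$

By (5.4), the last term is at most $3Be_x(t)$. Also $(t'-\omega_x\sigma_\gamma)^2$ is at most both $4\sigma_\gamma^2$ and $2\sigma_\gamma e_x(t)/\bar\eta_\gamma$. Integrating and using (5.3) and $v\le u^\alpha$, we obtain

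$$\rho(g_f^2)\le64v\min\{1,e/u\}+3Be\le\big(64+3B\max\{B,1\}\big)e^\alpha.$$

Since $B\le4M$, this proves A3.

*Step 4: testing the signs.* Let $\omega,\omega'$ differ at one point of group $\gamma$. The sample is a function of the runs that meet $\{1,\dots,m\}$. A run of level $w$ has $m+q(w)-1$ starting times at which it does so, and different starting times are independent. For $\eta\le\frac14$, the Kullback–Leibler divergence between the Bernoulli laws with parameters $(1\pm\eta)/2$ is at most $3\eta^2$. By (5.2), the divergence between the two laws of the sample is therefore at most

$$\sum_{w\sim\gamma}(m+q(w))\frac w{8q(w)}\,\frac{3\eta_w^2}{N_\gamma}\le\frac38\Big(\frac18+\frac18\Big).$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. For uniformly random $\omega$, each event $\{\omega_x\hat f(x)\le0\}$ thus has probability at least $\frac14$. By (5.4),

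$$\mathcal E(\hat f)-\mathcal E(f^*)\ge L:=\sum_\gamma\frac{r_\gamma}{N_\gamma}\,\#\{x\text{ in group }\gamma:\omega_x\hat f(x)\le0\}.$$

With $r=\sum_\gamma r_\gamma\ge\sigma u/64$, we have $L\le r$ and $\mathbb EL\ge r/4$. So for some $\omega$ we have $L\ge r/8$ with probability at least $\frac18$. The theorem follows with $c=\sigma/1024$. □

For $s<2$, Theorems 4.1 and 5.1 identify $u_m$ as the minimax rate under A1–A4. In particular, the summability condition of Corollary 4.1 is necessary, and the logarithms in Corollary 4.2 cannot be removed.

*Remark* The lower bound concerns the worst kernel allowed by A2, and a particular kernel may admit a better rate. For $s\ge2$ we claim only that the exponent $\theta$ of Corollary 4.2 is optimal. This follows from Theorem 5.1 with $s'\uparrow2$, since A2 for $s'$ implies A2 for every $s>s'$.

*Remark* For polynomial profiles with $b\ne1/p$, the lower bound also holds for the Sobolev space of order $n/s>n/2$ on $[0,1]^n$, which satisfies A2 by [3]. The constants may then depend on the profile and the kernel. Indeed, the terms of $\Lambda'$ with $\gamma>v$ are of order $v^{1-p}\gamma^{p-1/b}$, so a single group carries a fixed fraction of $\Lambda'$. Keep only that group, and multiply the $\eta_w$ by a small constant to preserve the bound in Step 4. Place its points and $\bar x_1$ on a regular grid. Disjoint smooth bumps then interpolate $f^*$ with norm $O(\sigma_\gamma N_\gamma^{1/s})=O(\sigma R)$, and the rest of the proof is unchanged.
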